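# Incompressibility of Many-body Projected Ensembles for Sequential Generation of Quantum Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models for quantum data, such as the Incremental Many-body Projected Ensemble (MPE) and quantum diffusion models, replace one measurement of many ancillas by many measurements of a few. A basic question is whether this replacement is efficient for every efficiently preparable target. We prove unconditionally that it is not. We construct an explicit ensemble of $n$-qubit states, obtained by measuring $m$ ancillas of a polynomial-size circuit, for which any sequential generator with a small constant 1-Wasserstein error needs $m-O(n)$ ancillas and classical memory bits in total. The bound allows arbitrary unitaries, $\Omega(n)$ additional memory qubits, and $2^{\Omega(n)}$ cycles. For generators with a constant or logarithmic number of memory qubits, we show that random polynomial-size circuits also give hard targets, and that the error is then almost maximal. Finally, we show that one unmeasured qubit can be worth exponentially many classical bits in generating an ensemble.

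## I. Introduction

Learning to generate an ensemble of quantum states is a central task in quantum machine learning. The Many-body Projected Ensemble (MPE) [1] provides a natural mechanism: measuring $m$ qubits of an entangled state leaves a random pure state on the other $n$. Tran, Chinzei, Endo and Oshima [2] proved that this mechanism approximates every distribution of pure states in the 1-Wasserstein distance. Their construction needs a large ancilla register, so they proposed the Incremental MPE, which measures and resets a small register over $K$ cycles.

The same design underlies quantum denoising diffusion models [3, 4]. Related generators add feedback from the measurement record [5] or a classical latent variable [6]. For generating state designs, ancillas and cycles can be exchanged at a roughly fixed product [7]. This suggests that a sequential model might be *efficiently* universal: every ensemble with a polynomial-size MPE might be reachable with few ancillas and polynomially many cycles.

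The usual arguments do not decide this question. Counting outcomes only shows that the total number of measured bits must reach the entropy of the target. Counting parameters does not apply, since one arbitrary unitary has far more parameters than a polynomial-size target. Sequential generators produce matrix product states [8], but entanglement bounds depend on how the outcomes are labelled, and an ensemble has no labels. For example, the phase states of an $m$-dimensional binary linear code need one ancilla and $m$ cycles, however entangled a wave function listing them in scrambled order may be. The loss of input sensitivity found in [9] concerns typical dynamics and does not limit the best generator.

In this study, we prove that efficient universality fails. We obtain three results.

1. **An explicit hard target (Theorem IV.1).** For a polynomial-size MPE with $m$ ancillas, a sequential generator can save only $O(n)$ of them, even with linear quantum memory and exponentially many cycles.
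2. **Typical targets are hard (Theorem V.1).** For the MPE of a random polynomial-size circuit with $m\gg n$, an Incremental MPE with $m/2$ ancillas needs $2^{\Omega(m)}$ cycles to reach any constant fidelity.
3. **A memory hierarchy (Theorem VI.1).** One additional unmeasured qubit can replace $2^{\Omega(n)}$ classical bits.

Several ideas come from classical complexity theory. Cutting a bounded-memory process into a past and a future is standard for small-space sources [10, 11]. Extractors were used for sampling lower bounds by Viola [12] and recently in [13]. Sets without large rectangles give monotone circuit lower bounds [14], and non-malleable extractors were linked to the absence of approximate symmetries in [15]. Quantum memory advantages are known for processes with classical outputs [16]. In our setting the outputs are non-orthogonal states that need only be approximated, and the register correlates the past with the future. The proofs below address these two features.

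## II. Generating Quantum Data Sequentially

We use a model that contains the Incremental MPE and gives it further resources.

**Definition II.1 (Sequential Generator).** A sequential generator has a register of $n$ data qubits and $n_w$ memory qubits, a classical memory of $n_c$ bits, and $n_f$ ancillas. The register starts in a fixed pure state, and the classical memory starts at a fixed value $s_0$. Each cycle $k=1,\dots,K$ has three steps.

1. The ancillas are reset. An arbitrary unitary, depending on $k$ and $s_{k-1}$, acts on the register and the ancillas.
2. The ancillas are measured in the computational basis, with outcome $z_k$.
3. The classical memory is updated to a value $s_k$ determined by $(k,s_{k-1},z_k)$.

In the last cycle the memory qubits are also measured, their outcome is included in $z_K$, and $s_K$ is set to a constant. The output ensemble $\mathcal Q_\theta$ consists of the data states conditioned on the whole record $(z_1,\dots,z_K)$, with their Born probabilities.

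The Incremental MPE and the denoising circuits of [3, 4] have $n_w=n_c=0$. They start from random input states, which we treat in Appendix B. Since the unitaries are arbitrary, our lower bounds apply to every ansatz and every training method.

Throughout, $D=2^n$ and $\chi=2^{n+n_w}$. Logarithms are in base 2, and $C$ denotes an absolute constant that may change between occurrences. Circuits may use scratch qubits that are returned to $|0\rangle$.

## III. Preliminaries and Problem Formulation

### A. Distance between distributions

For two ensembles of pure states, let $\Pi(\mathcal P,\mathcal Q)$ be the set of their couplings, and define
$$
W_1(\mathcal P,\mathcal Q)=\inf_{\Pi(\mathcal P,\mathcal Q)}\mathbb E\sqrt{1-|\langle\psi|\phi\rangle|^2},\qquad
F(\mathcal P,\mathcal Q)=\sup_{\Pi(\mathcal P,\mathcal Q)}\mathbb E\,|\langle\psi|\phi\rangle|^2 .
$$
Here $W_1$ is the 1-Wasserstein distance for the trace metric, and $1-F$ is the fidelity-based transport loss of [2]. Since $W_1\ge 1-F$, an upper bound on $F$ bounds both errors from below.

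### B. Many-body Projected Ensemble

The MPE of a state $|\Phi\rangle=\sum_{a\in\{0,1\}^m}\sqrt{p_a}\,|a\rangle|\psi_a\rangle$ on $m+n$ qubits is the ensemble $\{(p_a,\psi_a)\}$. We call $a$ the *label*. A coupling of this ensemble with $\mathcal Q_\theta$ is realized by a joint distribution of the label and the record. The label need not be a function of the record.

### C. Problem Formulation

Given a target $\mathcal Q_t$ that is the MPE of an efficiently preparable state, we ask which resources $(K,n_f,n_c,n_w)$ allow $F(\mathcal Q_\theta,\mathcal Q_t)$ to be close to one.

Two exact solutions always exist. One measures all $m$ ancillas in a single cycle. The other uses one ancilla to sample $a$ bit by bit, stores it in $m$ classical bits, and then prepares $\psi_a$. Both have $n_f+n_c\ge m$. For an ensemble of basis states, the data register can store the sample itself, so one ancilla and $n$ cycles suffice. We ask whether a comparable saving is possible in general.

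## IV. Main Result: Incompressibility Theorem

The argument has three steps.

1. **Finding a balanced cut.** If $n_f+n_c$ is well below $m$, there is a time at which neither the past nor the future outcomes predict the label.
2. **Encoding the label.** We choose the target so that, at this cut, the output contains a short codeword whose message is nearly uniform given either side.
3. **Comparing two futures.** Two futures acting on the same small register relate their codewords block by block. A non-malleable check block rules out such a relation.

**Theorem IV.1 (Incompressibility of an Explicit MPE).** There are constants $c,C,\varepsilon_0>0$ such that the following holds for all sufficiently large $n$ and all $Cn\le m\le 2^{cn}$. In deterministic time $\mathrm{poly}(m)$ one can construct a circuit preparing a state on $m+n$ qubits whose MPE $\mathcal Q_t$ has this property: every sequential generator with
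$$
n_w\le cn,\qquad K\le 2^{cn},\qquad n_f+n_c\le m-Cn \tag{1}
$$
satisfies $F(\mathcal Q_\theta,\mathcal Q_t)\le1-\varepsilon_0$. In particular, $W_1(\mathcal Q_\theta,\mathcal Q_t)\ge\varepsilon_0$.

By Section III.C, the threshold for $n_f+n_c$ is optimal up to the additive term $Cn$.

*Proof.* Section IV.B defines the target in terms of a constant $q$, a number of seeds $J=m^{O(1)}$, and an alphabet size $d\ge D/(2qJ)$. Suppose that a generator obeying (1) has $F>1-\varepsilon_0$. Lemmas IV.5 and IV.6 then give
$$
d\le\left(100\,qJK2^{n_w}\right)^{20q}.
$$
The left side is $2^{n-O(cn)}$ and the right side is $2^{O(cn)}$, with implied constants independent of $c$. This is a contradiction for small $c$. ∎

### A. Finding a Balanced Cut

We first describe a generator as seen across one instant of time.

**Definition IV.2 (Cut Source).** A cut source consists of

- finite distributions $\mu(x)$ and $\nu(y)$, and a conditional label distribution $\pi(a|x,y)$;
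- unit vectors $u_x\in\mathbb C^{\chi'}$, where $\chi'\le\chi$, with $\mathbb E_\mu\, u_xu_x^\dagger=I/\chi'$;
- linear maps $M_y:\mathbb C^{\chi'}\to\mathbb C^D$ with Frobenius norm $\|M_y\|_F=1$.

Put $\Theta_{xy}=\chi'\|M_yu_x\|^2$. The output state is $\phi_{xy}=M_yu_x/\|M_yu_x\|$. The physical law and the product law are
$$
P(x,y,a)=\Theta_{xy}\,\tilde P(x,y,a),\qquad \tilde P(x,y,a)=\mu(x)\nu(y)\pi(a|x,y).
$$

The $y$-marginal of $P$ is $\nu$. Since $\Theta\le\chi$, its $x$-marginal is at most $\chi\mu$. Hence, for $\lambda>0$ and every event $E\subseteq\{\Theta\ge\lambda\}$,
$$
P(\Theta<\lambda)\le\lambda,\qquad \tilde P(E|y)\le\frac{P(E|y)}{\lambda},\qquad \tilde P(E|x)\le\frac{\chi\,P(E|x)}{\lambda}. \tag{2}
$$

**Lemma IV.3 (Balanced Cut).** Couple the record of a sequential generator with a label $a$ whose values all have probability at most $2^{-h}$. Let $G_0$ be an event of probability at least $\eta>0$. Let $H>0$ satisfy
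$$
n_f+n_c\le h-2H-2\log(4\chi K/\eta). \tag{3}
$$
Then, conditioned on a suitable value of the classical memory at a suitable time, the generator and the label form a cut source. This source has an event $G\subseteq G_0$ such that, for all $x$, $y$ and $a_0$,
$$
P(G)\ge\frac{\eta}{4K},\qquad P(G,\,a=a_0\,|\,x)\le2^{-H},\qquad P(G,\,a=a_0\,|\,y)\le 2^{-H}.
$$

*Proof.* For $0\le k\le K$, define the past $x_k=(z_1,\dots,z_k)$ and the future $y_k=(s_k,z_{k+1},\dots,z_K)$. The unnormalized output is $A_{y_k}v_{x_k}$, where $v_{x_k}$ is the unnormalized register state and $A_{y_k}$ is the product of the remaining Kraus operators. For each value of $s_k$ we have $\sum_{y_k}A_{y_k}^\dagger A_{y_k}=I$.

Put $\alpha=2^{-H}$. Call an outcome *balanced at $k$* if $\Pr[a|x_k]\le\alpha$ and $\Pr[a|y_k]\le\alpha$.

**1. Outcomes that are never balanced.** Both $x_0$ and $y_K$ are constant, and $h>H$. So $\Pr[a|x_0]\le\alpha$ and $\Pr[a|y_K]\le\alpha$. An outcome that is never balanced therefore has $\Pr[a|y_0]>\alpha$. At the first $k$ with $\Pr[a|y_k]\le\alpha$, it lies in the event
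$$
E_k=\{\Pr[a|x_k]>\alpha\ \text{ and }\ \Pr[a|y_{k-1}]>\alpha\}.
$$

**2. Bounding $\Pr[E_k]$.** Write $y_{k-1}=(e,z')$, where $e=(s_{k-1},z_k)$ and $z'=(z_{k+1},\dots,z_K)$. The variable $e$ takes at most $R=\chi2^{n_f+n_c}$ values. It is determined by $x_k$ and it determines $s_k$, so we may write $A_{y_k}=A_{e,z'}$. Then
$$
\Pr[z'|x_k]\le\|A_{e,z'}\|_F^2,\qquad \sum_{z'}\|A_{e,z'}\|_F^2\le\chi .
$$
Define
$$
\beta_e(a)=\sum_{z':\ \Pr[a|e,z']>\alpha}\|A_{e,z'}\|_F^2 .
$$
Each $z'$ contributes to at most $1/\alpha$ labels, so $\sum_a\beta_e(a)\le\chi/\alpha$.

Fix $\delta>0$. At most $R\chi/(\alpha\delta)$ labels have $\beta_e(a)\ge\delta$ for some $e$. Given $x_k$, at most $1/\alpha$ of the other labels can occur in $E_k$, and each contributes conditional probability at most $\beta_e(a)<\delta$. Thus
$$
\Pr[E_k]\le\frac{R\chi2^{-h}}{\alpha\delta}+\frac\delta\alpha .
$$
Taking $\delta=(R\chi2^{-h})^{1/2}$ and using (3), we get
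$$
\Pr[E_k]\le2\chi\,2^{H+(n_f+n_c-h)/2}\le\frac{\eta}{2K}.
$$

**3. Choosing the cut.** With probability at least $\eta/2$, the outcome lies in $G_0$ and is balanced at some time. Hence, for some $k$, the event $G=G_0\cap\{\text{balanced at }k\}$ has probability at least $\eta/(2K+2)\ge\eta/(4K)$. This remains true after conditioning on a suitable value $s_k=s$. Both $x_k$ and $y_k$ determine $s_k$, so the conditioning does not change $\Pr[a|x_k]$ or $\Pr[a|y_k]$.

**4. Normalizing.** Keep the pasts and futures of positive probability with $s_k=s$. Rescale the $v_x$ by a common factor so that $P(x,y)=\|A_yv_x\|^2$. Let $\rho=\sum_xv_xv_x^\dagger$ have rank $\chi'$, and restrict to its support. Let $u_x$ and $M_y$ be the normalizations of $\rho^{-1/2}v_x$ and $A_y\rho^{1/2}$, and set
$$
\mu(x)=\|\rho^{-1/2}v_x\|^2/\chi',\qquad \nu(y)=\|A_y\rho^{1/2}\|_F^2 .
$$
These data form a cut source with the required law and outputs. ∎

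### B. Encoding the Label

We use two published constructions. Closeness refers to total variation distance.

**Non-malleable extractor.** This notion is due to Cheraghchi and Guruswami [17]. Li [18, Definition 1.4 and Theorem 1.11] constructed a two-source version with linear output length and exponentially small error. Applying it to uniform inputs and truncating the output gives the following statement.

> There is a constant integer $\kappa\ge1$ and, for all large $\ell$, a polynomial-time function $\mathrm{nm}:\{0,1\}^{\kappa\ell}\times\{0,1\}^{\kappa\ell}\to\{0,1\}^\ell$ with this property. Let $X,Y,U$ be independent and uniform. Let $f,f'$ be maps of $\{0,1\}^{\kappa\ell}$ to itself, at least one of which has no fixed point. Then $\big(\mathrm{nm}(X,Y),\mathrm{nm}(f(X),f'(Y))\big)$ is $2^{-\ell}$-close to $\big(U,\mathrm{nm}(f(X),f'(Y))\big)$.

In particular, $\mathrm{nm}(X,Y)$ is $2^{-\ell}$-close to uniform. Set
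$$
q=2\kappa+1,\qquad \varepsilon_1=\frac1{100q},\qquad \varepsilon_0=\frac{\varepsilon_1}2 .
$$

**Strong seeded extractor** [19].

> For $m\ge4\kappa\ell$ there is a polynomial-time function $\mathrm{Ext}:\{0,1\}^m\times[J]\to\{0,1\}^{2\kappa\ell}$, with $J=m^{O(1)}$, with this property. If $a$ has min-entropy at least $4\kappa\ell$, and $j$ is uniform and independent of $a$, then $(j,\mathrm{Ext}(a,j))$ is $\varepsilon_1$-close to uniform.

By padding the seed, we take $J$ to be a power of two that depends only on $m$. Put $\ell=n-\log J-\lceil\log q\rceil$ and $d=2^\ell$.

We view a string $b$ of $2\kappa\ell$ bits as blocks $b_1,\dots,b_{2\kappa}\in[d]$. Its check block is $b_q=\mathrm{nm}(b)$, where $\mathrm{nm}$ acts on the two halves of $b$. The target $\mathcal Q_t$ is the uniform ensemble of the states
$$
|\psi_a\rangle=\frac1{\sqrt{qJ}}\sum_{j=1}^J\sum_{i=1}^q|j,\,i,\,b_i(a,j)\rangle,\qquad b(a,j)=\mathrm{Ext}(a,j). \tag{4}
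$$
The state $2^{-m/2}\sum_a|a\rangle|\psi_a\rangle$ is prepared by creating uniform superpositions over $a,j,i$ and computing $b_i(a,j)$ reversibly. This takes $\mathrm{poly}(m)$ gates.

**Definition IV.4 (Encoding).** A cut source is *$\Lambda$-encoding* if $\chi\le\Lambda d$ and there are orthonormal vectors $|i,v\rangle$ ($i\in[q]$, $v\in[d]$), a function $b=b(a)\in[d]^{2\kappa}$, and an event $G_1$ with $P(G_1)\ge1/\Lambda$ such that:

- (a) on $G_1$, $|\langle i,b_i|\phi_{xy}\rangle|^2\ge1/\Lambda$ for every $i\in[q]$;
- (b) for all $x,y,b^*$, both $P(G_1,\,b=b^*|x)$ and $P(G_1,\,b=b^*|y)$ are at most $2d^{-2\kappa}$.

**Lemma IV.5 (Accurate Generators Encode).** Let $C=8\kappa+5$, let $c$ be small, and let $n$ be large. A generator that obeys (1) and has $F>1-\varepsilon_0$ gives a $\Lambda$-encoding cut source with $\Lambda=100\,qJK2^{n_w}$.

*Proof.* The bound $\chi\le\Lambda d$ follows from $D\le2qJd$. Under an optimal coupling, Markov's inequality shows that the event $G_0=\{|\langle\psi_a|\phi\rangle|^2\ge1-\varepsilon_1\}$ has probability at least $1/2$.

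Apply Lemma IV.3 with $h=m$, $\eta=1/2$ and $H=4\kappa\ell+n$. Condition (3) follows from (1). We obtain an event $G\subseteq G_0$ with $P(G)\ge1/(8K)$. Draw an independent uniform seed $j$, put $b=\mathrm{Ext}(a,j)$, and discard two kinds of outcomes from $G$.

**1. Small amplitudes.** On $G$, a suitable choice of phase gives $\|\phi_{xy}-\psi_a\|^2\le2\varepsilon_1$. A seed with $|\langle j,i,b_i|\phi_{xy}\rangle|^2<1/(4qJ)$ for some $i$ contributes at least $1/(4qJ)$ to this squared norm. Such seeds form a fraction at most $8q\varepsilon_1=0.08$. Discarding them costs at most $0.08\,P(G)$.

**2. Frequent values.** Discard the outcomes whose realized value $b^*$ has $P(G,\,b=b^*|y,j)>2d^{-2\kappa}$. The futures with $P(G|y)<2^{-n}$ cost at most $2^{-n}$ in total.

For every other $y$, the law of $a$ given $(G,y)$ has min-entropy at least $H-n=4\kappa\ell$. So $(j,b)$ is $\varepsilon_1$-close to uniform given $(G,y)$. Each discarded pair $(j,b^*)$ has more than twice its uniform probability, so these pairs have total conditional probability at most $2\varepsilon_1$. We do the same with $x$ in place of $y$.

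The total cost is at most $(0.08+4\varepsilon_1)P(G)+2^{1-n}\le P(G)/2$. Fix a seed $j$ for which the remaining event $G_1$ has probability at least $1/(16K)$, and set $|i,v\rangle=|j,i,v\rangle$. Conditions (a) and (b) hold by construction. ∎

### C. Comparing Two Futures

**Lemma IV.6 (Cost of Encoding).** If a cut source is $\Lambda$-encoding and $\Lambda\ge100$, then $d\le\Lambda^{20q}$.

*Proof.* We may assume $d\ge\Lambda^2$.

**1. Removing large singular values.** Let $\Pi_y$ project onto the eigenvectors of $M_yM_y^\dagger$ with eigenvalue above $\Lambda^3/d$. Its rank is at most $d/\Lambda^3$. Call $(i,v)$ *bad for $y$* if $\|\Pi_y|i,v\rangle\|^2>1/(4\Lambda)$. There are at most $4d/\Lambda^2$ bad pairs.

For uniform $b$, the blocks $b_1,\dots,b_{2\kappa}$ are uniform and $b_q$ is $1/d$-close to uniform. So some $(i,b_i)$ is bad with probability at most $4/\Lambda^2+1/d\le5/\Lambda^2$. By (b), the corresponding part of $G_1$ has probability at most $10/\Lambda^2$.

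Remove this part from $G_1$, together with the outcomes that have $\Theta<1/(4\Lambda)$. By (2), the remaining event $G_2$ has $P(G_2)\ge1/(2\Lambda)$.

**2. Pulling the blocks back to the register.** The map $B_y=\sqrt{d/\Lambda^3}\,(I-\Pi_y)M_y$ is a contraction. Put $w_{y,i,v}=B_y^\dagger|i,v\rangle$. On $G_2$, condition (a) and the triangle inequality give $|\langle i,b_i|(I-\Pi_y)|\phi_{xy}\rangle|^2\ge1/(4\Lambda)$. Therefore, on $G_2$ and for every $i$,
$$
1\ \ge\ |\langle w_{y,i,b_i}|u_x\rangle|^2\ \ge\ \frac d{\Lambda^3}\cdot\frac{\Theta_{xy}}{\chi'}\cdot\frac1{4\Lambda}\ \ge\ \frac{\Theta_{xy}}{4\Lambda^5}\ \ge\ \Lambda^{-7}. \tag{5}
$$
In particular, $\Theta\le4\Lambda^5$ on $G_2$, and so $\tilde P(G_2)\ge1/(8\Lambda^6)\ge\Lambda^{-7}$.

**3. Two futures are correlated in all blocks.** Draw $x\sim\mu$. Then draw $(y,a)$ and $(y',a')$ independently from $\tilde P(\cdot|x)$, and write $b'=b(a')$. Define
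$$
\Gamma_i(v,v')=|\langle w_{y,i,v}|w_{y',i,v'}\rangle|^2,\qquad
Z=\mathbb E\Big[\mathbf 1_{G_2}(x,y,a)\,\mathbf 1_{G_2}(x,y',a')\prod_{i=1}^q\Gamma_i(b_i,b'_i)\Big].
$$
Let $W=\bigotimes_iw_{y,i,b_i}$ and $\sigma_x=\mathbb E_{\tilde P}[\mathbf 1_{G_2}WW^\dagger\,|\,x]$. Then $Z=\mathbb E_x\operatorname{Tr}\sigma_x^2$. By Cauchy–Schwarz and (5),
$$
Z\ge\Big(\mathbb E_x\langle u_x^{\otimes q}|\sigma_x|u_x^{\otimes q}\rangle\Big)^2\ge\big(\Lambda^{-7q}\tilde P(G_2)\big)^2\ge\Lambda^{-14(q+1)}. \tag{6}
$$

**4. Non-malleability limits the correlation.** The entries of $\Gamma_i$ are the squared moduli of the entries of a block of the contraction $B_yB_{y'}^\dagger$. Hence all row and column sums of $\Gamma_i$ are at most one.

By (2) and (b), conditioned on $x$, the terms with $b'=b$ contribute at most $4\Lambda\chi\cdot2d^{-2\kappa}\le8\Lambda^2/d$ to $Z$.

For the other terms, fix $y$ and $y'$. The future $y'$ is independent of $(x,y,a)$. By (2) and (b), each value of $(b,b')$ therefore has weight at most $8\Lambda d^{-2\kappa}$. These terms contribute at most $8\Lambda\max_{y,y'}S$, where
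$$
S=d^{-2\kappa}\sum_{b\ne b'}\prod_{i=1}^q\Gamma_i(b_i,b_i').
$$
Increase the entries of $\Gamma_1,\dots,\Gamma_{2\kappa}$ until their rows sum to one. Draw maps $f_i:[d]\to[d]$ by sampling each $f_i(v)$ independently from $\Gamma_i(v,\cdot)$. Together they act on the halves $(X,Y)$ of a uniform $b$ as a pair of maps $(f,f')$. Thus
$$
S\le\mathbb E\Big[\big(\mathbf 1_{f(X)\ne X}+\mathbf 1_{f'(Y)\ne Y}\big)\,\Gamma_q\big(\mathrm{nm}(X,Y),\,\mathrm{nm}(f(X),f'(Y))\big)\Big].
$$
Fix $(f,f')$ and consider the first summand. Redefine $f$ at its fixed points so that it has none. This does not change $\Gamma_q$ on the event in the original indicator, and we then drop that indicator.

By non-malleability, replacing the first argument of $\Gamma_q$ by an independent uniform value changes the expectation by at most $1/d$. After the replacement, the column sums bound the expectation by $1/d$. The second summand is treated in the same way, so $S\le4/d$.

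We conclude that $Z\le(8\Lambda^2+32\Lambda)/d\le\Lambda^3/d$. With (6) and $q\ge3$, this gives $d\le\Lambda^{14q+17}\le\Lambda^{20q}$. ∎

## V. Learning Typical Projected Ensembles with Incremental MPE

The target (4) was designed to be hard. We now show that the obstruction is also typical of chaotic dynamics.

Call a random state on $m+n$ qubits a *$t$-design* if its $t$-th moment operator is within $2^{-t(m+n)}$ of the Haar moment in trace norm. Local random circuits with $\mathrm{poly}(m+n,t)$ gates prepare such states [20].

**Theorem V.1 (Incompressibility of Typical MPEs).** There is a constant $C$ with the following property. Let $0<\eta<1$, $m\ge n$ and $n_w\ge0$. Put $t=\lceil Cm^28^{n_w}\eta^{-10}\rceil$, and assume $t^{10}\le2^n$. Let $\mathcal Q_t$ be the MPE of a state drawn from a $t$-design. With probability at least $1-2^{-m}$, every sequential generator with $n_w$ memory qubits and
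$$
n_f+n_c\le m-C\,2^{n_w}\eta^{-2}(n+\log K)
$$
has $F(\mathcal Q_\theta,\mathcal Q_t)\le\eta$, and hence $W_1(\mathcal Q_\theta,\mathcal Q_t)\ge1-\eta$.

For example, take $m=n^2$. The target comes from a circuit of size $\mathrm{poly}(n)$, yet an Incremental MPE with $n^2/2$ ancillas needs $2^{\Omega(n^2)}$ cycles to reach $W_1<0.99$.

The proof follows two lemmas.

### A. A Rigidity Criterion

**Definition V.2 (Rigidity).** An ensemble is *$(r,\Delta)$-rigid* if the following holds for every $D^2\times r$ array $(a_{ij})$ of pairwise distinct labels and all phases $\omega_{ij}$. The unit vectors $\Psi_i=r^{-1/2}\bigoplus_{j=1}^r\omega_{ij}\psi_{a_{ij}}$ satisfy
$$
D^{-4}\sum_{i,i'}|\langle\Psi_i|\Psi_{i'}\rangle|^2\le\Delta .
$$

**Lemma V.3 (Rigid Ensembles Are Hard).** Let $\mathcal Q_t$ be $(r,\Delta)$-rigid, with all label probabilities at most $2^{-h}$. Let $0<\eta\le1/2$. If
$$
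n_f+n_c\le h-22\,r\log(8\chi K/\eta),
$$
then $F(\mathcal Q_\theta,\mathcal Q_t)\le\sqrt{\chi\Delta}+2\eta$.

*Proof.* Put $\Lambda=8\chi K/\eta$, and assume $F>2\eta$. Under an optimal coupling, the event $G_0=\{|\langle\psi_a|\phi\rangle|^2\ge F-\eta\}$ has probability at least $\eta$. Lemma IV.3 with $H=10r\log\Lambda$ gives a cut source and an event $G\subseteq G_0$ with $P(G)\ge2/\Lambda$.

**1. Equalizing the norms.** Remove the outcomes with $\Theta<1/\Lambda$. The range $[1/\Lambda,\Lambda]$ is covered by at most $\Lambda^2$ intervals $[\lambda,(1+\eta)\lambda]$. So there is an event $G'\subseteq G$, with $P(G')\ge\Lambda^{-3}$, on which $\Theta$ lies in one interval. Then $\tilde P(G')\ge\Lambda^{-4}$. By (2), both $\tilde P(G',a=a_0|x)$ and $\tilde P(G',a=a_0|y)$ are at most $\beta=\Lambda^{2-10r}$.

**2. Extracting an array.** We use the counting argument of Kővári, Sós and Turán [21]. Draw $x\sim\mu$ and $y_1,\dots,y_r\sim\nu$ independently, and then draw each $a_j\sim\pi(\cdot|x,y_j)$ independently. Call the row $(x,a_1,\dots,a_r)$ *valid* if every $(x,y_j,a_j)$ lies in $G'$ and the $a_j$ are distinct.

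Given $x$, the row is valid with probability at least $(\tilde P(G'|x)-r\beta)_+^r$. By Jensen's inequality, it is valid with probability at least $(\Lambda^{-4}-r\beta)^r\ge\Lambda^{-5r}$. Fix $y_1,\dots,y_r$ for which this bound holds.

Suppose fewer than $D^2$ valid rows have been chosen. The probability that a new row is valid and repeats one of their labels is less than $r^2D^2\beta\le\Lambda^{4-9r}\le\Lambda^{-5r}$. We can therefore choose $D^2$ valid rows $(x_i,a_{i1},\dots,a_{ir})$ with all labels distinct.

**3. Comparing dimensions.** The vectors $V_i=\bigoplus_jM_{y_j}u_{x_i}$ lie in one subspace of dimension at most $\chi$. Let $\Pi$ project onto it. Choose the phases so that $\langle\omega_{ij}\psi_{a_{ij}}|M_{y_j}u_{x_i}\rangle\ge0$. The blocks of $V_i$ have squared norms within a factor $1+\eta$ of each other, so
$$
\langle\Psi_i|\Pi|\Psi_i\rangle\ge\frac{|\langle\Psi_i|V_i\rangle|^2}{\|V_i\|^2}\ge\frac{F-\eta}{1+\eta}\ge F-2\eta .
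$$
For $\sigma=D^{-2}\sum_i|\Psi_i\rangle\langle\Psi_i|$, we obtain $F-2\eta\le\operatorname{Tr}\Pi\sigma\le\sqrt{\chi\operatorname{Tr}\sigma^2}\le\sqrt{\chi\Delta}$. ∎

### B. Rigidity from Low Moments

Rigidity concerns exponentially large arrays, but it can be certified on subarrays of polynomial size. This is why a design of polynomial order suffices. We state the certificate in a form that also serves Section VI.

Identify labels with $\mathbb F_2^m$, and put $N=2^m$. Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For $0\le\tau\le1$, call a random function $\xi:\mathbb F_2^m\to\mathbb C$ *$\tau$-admissible* if:

- (i) $\mathbb E\,\xi(a)\overline{\xi(a')}=\delta_{aa'}$;
- (ii) $\big|\mathbb E\,\xi(a_1)\overline{\xi(a_2)}\xi(a_3)\overline{\xi(a_4)}-\delta_{a_1a_2}\delta_{a_3a_4}-\delta_{a_1a_4}\delta_{a_2a_3}\big|\le\tau\,\mathbf 1[a_1+a_2+a_3+a_4=0]$;
- (iii) $\|\xi(a)\|_p\le C\sqrt p$ for all $p\ge2$.

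Independent standard complex Gaussians are $0$-admissible. The *reference family* of $\xi$ consists of the vectors $g_a=D^{-1/2}(\xi_1(a),\dots,\xi_D(a))$, where the $\xi_l$ are independent copies of $\xi$.

Given an integer $r\ge1$ and $0<\eta\le1/10$, set
$$
L=\lceil mr^2/\eta^3\rceil,\qquad p=\lceil5mLr/\eta\rceil. \tag{7}
$$
The *tests* are the following polynomials in a family $(g_a)$:
$$
U_a=\Big(\|g_a\|^2-\frac1N\sum_{a'}\|g_{a'}\|^2\Big)^2,\qquad
S_{A,\omega}=\sum_{i\ne i'}\Big|\sum_{j=1}^r\overline{\omega_{ij}}\,\omega_{i'j}\langle g_{a_{ij}}|g_{a_{i'j}}\rangle\Big|^2 .
$$
Here $|\omega_{ij}|\le1$, and $A=(a_{ij})$ is an $L\times r$ array of distinct labels whose columns are Sidon sets. That is, no four distinct entries of a column sum to zero.

Appendix A shows that, for $m\ge n$ and $p^{10}\le D$, a reference family satisfies
$$
\|U_a\|_p\le\frac{Cp}D,\qquad \|S_{A,\omega}\|_p\le(1+C\eta)\,S_0,\qquad S_0=\frac{L(L-1)\,r^2(\tau+1/r)}D. \tag{8}
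$$

**Lemma V.4 (Moment Certificate).** Let $n$ be large, $m\ge n$ and $p^{10}\le D$. Let $|\Phi\rangle=N^{-1/2}\sum_a|a\rangle|g_a\rangle$ be a random unit vector. Suppose that the $L^p$ norm of each test exceeds its value for a fixed $\tau$-admissible reference family by at most $1/D$. Then, with probability at least $1-2^{-m}$, the MPE of $\Phi$ has label probabilities at most $2^{1-m}$ and is $(r,\Delta)$-rigid with
$$
\Delta=(1+C\eta)(\tau+1/r)/D .
$$

*Proof.* The bounds (8) hold for $\Phi$ after adjusting $C$.

**1. Norms.** Markov's inequality gives $\Pr[U_a>\eta^2]\le(Cp/(\eta^2D))^p\le2^{-p}$. Hence all $\|g_a\|^2$ lie in $[1-\eta,1+\eta]$, except with probability $2^{m-p}$. This bounds the label probabilities $\|g_a\|^2/N$.

**2. Small arrays.** Take a $1/D$-net of the unit disc with at most $9D^2$ points. There are at most $(9ND^2)^{Lr}\le2^{4mLr}$ pairs $(A,\omega)$ with coefficients in the net. Each $S_{A,\omega}$ exceeds $1+\eta$ times its $L^p$ bound with probability at most $(1+\eta)^{-p}\le2^{-5mLr}$. So none does, except with probability $2^{-mLr}$.

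Moving $\omega$ to the net changes each inner sum by at most $4r/D$. This changes $\sqrt{S_{A,\omega}}$ by at most $4\sqrt{r/D}\,\sqrt{S_0}\le\eta\sqrt{S_0}$. Thus $S_{A,\omega}\le(1+C\eta)S_0$ for all $A$ and $\omega$. The two failure probabilities sum to at most $2^{-m}$.

**3. Large arrays.** Fix an array and phases as in Definition V.2. Choose $L$ of its $D^2$ rows uniformly at random. Three entries of a column determine the fourth entry of a zero sum, so all columns of the subarray are Sidon except with probability $rL^4/D^2$.

When they are, apply Step 2 with coefficients $\omega_{ij}\sqrt{1-\eta}/\|g_{a_{ij}}\|$. It shows that the mean of $|\langle\Psi_i|\Psi_{i'}\rangle|^2$ over distinct chosen rows is at most $(1+C\eta)(\tau+1/r)/D$.

Now average over the choice of rows. The non-Sidon choices and the diagonal terms add at most $(rL^4+1)/D^2\le\eta/(rD)$. ∎

*Proof of Theorem V.1.* It suffices to prove $F\le C\eta$ for $\eta\le1/10$ and then rescale $\eta$. Take $r=\lceil2^{n_w}/\eta^2\rceil$. By (7), $2p\le t$ when the constant in the theorem is large enough.

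We check the hypothesis of Lemma V.4 for the Gaussian reference family. Every test $Q$ is nonnegative and homogeneous of degree two in both $g$ and $\bar g$. The Gaussian family is a Haar-random family multiplied by an independent scalar $\varrho$ with $\mathbb E\varrho^2=1$. Therefore
$$
\mathbb E_{\rm Gauss}\,Q^p=\mathbb E\varrho^{4p}\cdot\mathbb E_{\rm Haar}\,Q^p\ge\mathbb E_{\rm Haar}\,Q^p .
$$
Moreover, $Q=\langle\Phi^{\otimes2}|O|\Phi^{\otimes2}\rangle$ for an operator with $\|O\|\le(LrN)^2\le DN^2$. So the design and Haar expectations of $Q^p$ differ by at most $(DN^2)^p(ND)^{-2p}=D^{-p}$. Taking $p$-th roots gives the hypothesis.

Apply Lemma V.4 with $\tau=0$ and Lemma V.3 with $h=m-1$. The resource condition of Lemma V.3 holds because $\log(8\chi K/\eta)\le C(n+\log K)$. We obtain
$$
F\le\sqrt{(1+C\eta)2^{n_w}/r}+2\eta\le C\eta. \qquad ∎
$$

## VI. Demonstration: The Value of One Memory Qubit

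In the preceding theorems, ancillas and classical bits enter through their sum. Memory qubits behave differently, as the following example shows.

**Theorem VI.1 (Memory Hierarchy).** There is a constant $C$ with the following property. Let $m\ge n$ and $n_w\ge0$ satisfy $(Cm^28^{n_w})^{10}\le2^n$. Then there is an ensemble $\mathcal Q_t$ of $n$-qubit states such that:

1. It is generated exactly with $n_w+1$ memory qubits, one ancilla, no classical memory, and fewer than $m$ cycles. Each cycle has $\mathrm{poly}(m,2^{n_w})$ gates.
2. Every generator with $n_w$ memory qubits and $n_f+n_c\le m-C2^{n_w}(n+\log K)$ has $F\le3/4$, and hence $W_1\ge1/4$.

Take $n_w=0$ and $m=\lfloor2^{n/21}\rfloor$. A generator with one unmeasured qubit then runs in fewer than $m$ cycles. Without that qubit, a generator needs either $m/2$ ancillas and classical bits in total, or $2^{\Omega(m)}$ cycles.

*Proof.* Let $\eta$ be a small constant. Put $r=\lceil2^{n_w}/\eta^2\rceil$, take $p$ from (7), and set $T=2^{n_w+1}$ and $m'=m-n_w-1$.

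**1. The generator.** For each data index $l\in[D]$ and memory index $j\in\mathbb F_2^{n_w+1}$, choose a pair
$$
(\zeta_{lj},\,v_{lj})\in\{\pm1,\pm\mathrm i\}\times\mathbb F_2^{m'} .
$$
Let these pairs be uniform and $4p$-wise independent. They can be read off the values of a random polynomial of degree below $4p$ over $\mathbb F_{2^{2m}}$, so they are computable with $\mathrm{poly}(m,p)$ gates.

Prepare the register in $(DT)^{-1/2}\sum_{l,j}\zeta_{lj}|l,j\rangle$. In cycle $k=1,\dots,m'$, put the ancilla in $|+\rangle$, apply the sign $(-1)^{(v_{lj})_k}$ controlled on it, and measure it. At the end, measure the memory qubits in the Hadamard basis.

Let $z$ be the ancilla record and $e$ the memory outcome. With the label $a=(z,e)\in\mathbb F_2^m$, the output is the MPE of
$$
|\Phi\rangle=\frac1{\sqrt{ND}}\sum_{a,l}\xi_l(a)|a\rangle|l\rangle,\qquad
\xi_l(z,e)=\frac1{\sqrt T}\sum_j\zeta_{lj}(-1)^{z\cdot v_{lj}+e\cdot j}.
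$$
This proves the first claim for every choice of the pairs.

**2. Admissibility.** The $p$-th power of a test has degree $4p$ in the amplitudes. Its expectation is therefore unchanged if the pairs are made fully independent. In that case the $\xi_l$ are independent copies of one function $\xi$, and we show that $\xi$ is $(1/T)$-admissible.

Write $\epsilon_j(a)=(-1)^{z\cdot v_j+e\cdot j}$. Then $T^{-1}\sum_j\mathbb E\,\epsilon_j(a)=\mathbf 1[a=0]$, which gives (i). Khintchine's inequality gives (iii). Since $\mathbb E\zeta=\mathbb E\zeta^2=0$, the fourth moment in (ii) equals
$$
\frac1{T^2}\sum_{j\ne j'}\Big[\mathbb E\epsilon_j(a_1+a_2)\,\mathbb E\epsilon_{j'}(a_3+a_4)+\mathbb E\epsilon_j(a_1+a_4)\,\mathbb E\epsilon_{j'}(a_2+a_3)\Big]+\frac1{T^2}\sum_j\mathbb E\epsilon_j(a_1+a_2+a_3+a_4).
$$
Extending the first sum to $j=j'$ produces the two Kronecker terms in (ii). Writing $a_i=(z_i,e_i)$, the remainder is
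$$
\frac1T\,\mathbf 1\Big[\sum_ie_i=0\Big]\Big(\mathbf 1\Big[\sum_iz_i=0\Big]-\mathbf 1[z_1=z_2,\,z_3=z_4]-\mathbf 1[z_1=z_4,\,z_2=z_3]\Big).
$$
It has modulus at most $1/T$ and vanishes unless $\sum_ia_i=0$. This proves (ii).

**3. The lower bound.** By Lemma V.4, some choice of the pairs gives a rigid ensemble with $\tau=1/T$. For generators with $n_w$ memory qubits, Lemma V.3 with $h=m-1$ gives
$$
F\le\sqrt{(1+C\eta)\,2^{n_w}(1/T+1/r)}+2\eta\le\sqrt{(1+C\eta)(1/2+\eta^2)}+2\eta .
$$
This is at most $3/4$ when $\eta$ is a small enough constant. ∎

## VII. Conclusion

We have shown that the universality of the MPE does not carry over efficiently to its incremental form. Some projected ensembles of polynomial-size circuits, including those of sufficiently deep random circuits, can be reproduced in subexponentially many cycles only if almost all of their entropy is measured at once or stored. This holds for arbitrary unitaries, so deeper circuits and better training cannot remove it. The hierarchy theorem identifies a change of architecture that can help: leaving one auxiliary qubit unmeasured between cycles gives an exponential gain on some targets.

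**Limitations and Future Work.** The results are asymptotic and the constants are large, so they make no prediction for experiments on a few qubits. They concern Wasserstein error and do not prevent a small generator from matching low moments of a target. Theorem IV.1 allows linear quantum memory but gives only a small constant error. Theorem V.1 gives almost maximal error, but for polynomial-size targets it allows only logarithmic quantum memory. We leave open whether some polynomial-size MPE requires a superlinear number of memory qubits when the generator has one ancilla, no classical memory, and polynomially many cycles. It would also be useful to establish rigidity for physical families, such as ground states of disordered Hamiltonians.

## Reproducibility Statement

The proofs use no numerical computation and no complexity assumption. Apart from textbook facts, the external results used are the two extractors stated in Section IV.B, the design property of random circuits stated in Section V, and inequality (9) below.

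## Appendix

### A. Proof of the moment bounds (8)

We use the Rosenthal–Pinelis inequality [22, Theorem 4.1]. For independent centered real variables $Y_l$ and $p\ge2$, it states that
$$
\Big\|\sum_lY_l\Big\|_p\le C\sqrt p\,\Big(\sum_l\mathbb EY_l^2\Big)^{1/2}+Cp\,\Big\|\max_l|Y_l|\Big\|_p .
$$
For $D$ identically distributed terms and $p\ge n$, we have $\|\max_l|Y_l|\|_p\le D^{1/p}\|Y_1\|_p\le2\|Y_1\|_p$. Hence
$$
\Big\|D^{-1/2}\sum_lY_l\Big\|_p\le C\sqrt p\,\|Y_1\|_2+CpD^{-1/2}\|Y_1\|_p. \tag{9}
$$

Apply (9) at order $2p$ to $Y_l=|\xi_l(a)|^2-1$. Using (i), (iii) and $p^{10}\le D$, we get $\big\|\,\|g_a\|^2-1\big\|_{2p}\le C\sqrt{p/D}$. The triangle inequality then gives the bound on $U_a$.

For $S_{A,\omega}$, define a random vector $X=(X_{ii'})_{i\ne i'}$ by
$$
X_{ii'}=\sum_j\overline{\omega_{ij}}\,\omega_{i'j}\,\overline{\xi(a_{ij})}\,\xi(a_{i'j}).
$$
Let $X^{(1)},\dots,X^{(D)}$ be independent copies, and put $V=D^{-1/2}\sum_lX^{(l)}$. Then $DS_{A,\omega}=\|V\|^2$.

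**Step 1: Moments of one term.** By (i), $X$ is centered. The labels are distinct, so (ii) gives $\mathbb E|X_{ii'}|^2\le r+\tau r^2$. Hence $\mathbb E\|X\|^2\le DS_0$. By (iii), $\big\|\,\|X\|\,\big\|_{2p}\le CpLr$.

Fix a column $j$, and consider the covariance matrix of the variables $\overline{\xi(a_{ij})}\xi(a_{i'j})$ with $i\ne i'$. By (ii) and the Sidon property, two of them are uncorrelated unless they involve the same unordered pair of rows. The absolute row sums of this matrix are therefore at most $1+2\tau\le3$. Summing over the columns gives $\|\langle u,X\rangle\|_2\le\sqrt3\,r$ for every unit vector $u$.

**Step 2: Scalar sums.** Since $L\le p$ and $p^5\le\sqrt D$, inequality (9) gives, for every unit vector $u$,
$$
\|\mathrm{Re}\langle u,V\rangle\|_p\le Cr\sqrt p,\qquad
\Big\|\frac1D\sum_l\|X^{(l)}\|^2-\mathbb E\|X\|^2\Big\|_p\le\frac{Cp^3L^2r^2}{\sqrt D}\le Cr^2. \tag{10}
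$$

**Step 3: Decoupling.** For $I\subseteq[D]$, put $V_I=D^{-1/2}\sum_{l\in I}X^{(l)}$. For a uniformly random subset $I$,
$$
\|V\|^2=\frac1D\sum_l\|X^{(l)}\|^2+4\,\mathbb E_I\,\mathrm{Re}\langle V_I,V_{I^c}\rangle .
$$
Each $V_I$ is a conditional expectation of $V$, so the moments of its norm and of its linear functionals are at most those of $V$. Also, $V_I$ and $V_{I^c}$ are independent.

Put $\Sigma=\big\|\,\|V\|\,\big\|_{2p}$. Conditioning on $V_I$ and using (10) gives $\|\mathrm{Re}\langle V_I,V_{I^c}\rangle\|_p\le Cr\sqrt p\,\Sigma$. Therefore
$$
\Sigma^2\le DS_0+Cr^2+Cr\sqrt p\,\Sigma,\qquad\text{so}\qquad \Sigma\le\sqrt{DS_0}+Cr\sqrt p .
$$
By (7), $r^2p/(DS_0)\le2rp/L^2\le12\eta^2$. Thus $\|S_{A,\omega}\|_p=\Sigma^2/D\le(1+C\eta)S_0$. ∎

### B. Random initial states

Suppose the initial state is obtained from a fixed state by $K_0$ rotations $e^{-\mathrm i\theta_lH_l}$, with $\|H_l\|\le1$ and independent random angles $\theta_l\in[0,2\pi)$. This covers the usual inputs:

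- Haar product states need $K_0=2n$.
- Polynomial-size circuits with independent random angles need $K_0=\mathrm{poly}(n)$.
- Exactly Haar-random states need $K_0<2D$. Here $D-1$ independent plane rotations set the moduli of the amplitudes, and $D$ further rotations set their phases.

Round each angle to $\lceil\log(2\pi K_0D)\rceil$ bits. The initial vector moves by at most $1/D$. Each rounded rotation is one cycle of a sequential generator, in which the ancillas select the angle.

The rounding error is not amplified. Consider two initial vectors at distance at most $1/D$. Let $p_z,p'_z$ be the record probabilities, and let $\phi_z,\phi'_z$ be the output density matrices. Contractivity of the trace norm gives
$$
\sum_z\tfrac12\|p_z\phi_z-p'_z\phi'_z\|_1\le1/D .
$$
So the record distributions differ by at most $1/D$ in total variation, and $\sum_zp_z\,\tfrac12\|\phi_z-\phi'_z\|_1\le2/D$. The output ensembles are therefore within $3/D$ in $W_1$, and $F$ changes by at most $3/D$.

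A random input can thus be replaced by $K_0$ additional cycles and $O(n+\log K_0)$ additional ancillas. After adjusting constants, Theorem IV.1 holds for the first two kinds of input, and Theorems V.1 and VI.1 hold for all three.
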